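\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title[A short proof of the Boufkhad--Dubois theorem]{A short proof of the second moment theorem for permutation invariant boolean CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random boolean Constraint Satisfaction Problem (CSP) built from one nonempty relation that is invariant under permutations and contains no constant tuple. Boufkhad and Dubois showed that, below some positive ratio of constraints to variables, the second moment method succeeds on the solutions having a suitable proportion of ones. We give a short and self-contained proof, based on one product expansion and one recursion for a hypergeometric tail. It gives the limit of the moment ratio and the exact critical ratio for this second moment, which is at least their bound. Together with the known sharpness of the threshold, it also recovers the lower bound $\log k/k$ for positive $1$-in-$k$-SAT, $k\geq3$, with no case analysis.
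\end{abstract}

\maketitle

\section*{Introduction}

A random CSP with $n$ variables and $rn$ constraints is typically satisfiable for small $r$ and unsatisfiable for large $r$. For many boolean problems the transition is known to be sharp \cite{F,CD,I}. One can then bound it from below by finding a random variable $X$ that vanishes on unsatisfiable instances and satisfies $\E[X^2]=O(\E[X]^2)$. The number of solutions has this property over a range of ratios for not-all-equal constraints \cite{AM}. For $k$-SAT it does not, and the solutions have to be weighted \cite{AP}.

Boufkhad and Dubois \cite{BD} treated all relations that are invariant under permutations and exclude the constant tuples. They count only the \emph{characteristic solutions}, whose proportion of ones locally maximizes the probability of satisfying a constraint. Their proof writes the probability that two valuations satisfy a constraint as a triple sum, and estimates the second moment by Stirling's formula and Laplace's method. It then differentiates the triple sum to find a stationary point and proves a concavity property. For positive $1$-in-$k$-SAT they need a further analysis on several intervals. Regular versions of some of these problems were later studied in \cite{M,PP}.

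We keep their random variable and replace the analysis by two observations on the correlation $T$ between two random valuations. First, the probability that both satisfy a constraint is a polynomial in $T$ with nonnegative coefficients, whose linear term vanishes at a characteristic proportion. Second, comparing consecutive values of $T$ gives a tail bound with the correct exponent and no polynomial factor. Integrating this tail proves the theorem. There is no maximum to locate and no concavity to check.

Both observations have precedents. The polynomial is the noise stability of the relation in the biased Fourier basis \cite[Chapter 8]{O}. Its unbiased version was used in second moment computations by Montanari, Restrepo and Tetali \cite{MRT} for balanced constraints, and by Wei and Ermon \cite{WE} for constraints with random signs. The latter bound the polynomial through its nonnegative coefficients, as we do, and conclude with a Laplace estimate. Evaluating a second moment by a tail bound and uniform integrability is familiar in detection problems \cite{MNS,BMNN}, and we follow the pattern of the subgaussian method of Perry, Wein, Bandeira and Moitra \cite{PWBM}. Comparing consecutive terms is a classical way to estimate tails, and the link between hypergeometric tails and mutual information is studied in \cite{Ha}. Our contribution is to combine these ideas into a short proof.

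\section{Basic definitions and main results}

Fix $k\geq2$ and a nonempty set $I_k\subseteq\{1,\dots,k-1\}$. Let $R$ be the set of tuples in $\{0,1\}^k$ whose number of ones belongs to $I_k$. A \emph{constraint} is a $k$-tuple of variables, and a valuation \emph{satisfies} it if the tuple of values lies in $R$. The random instance $I_k(m,n)$ consists of $m$ constraints whose $km$ entries are chosen independently and uniformly among $n$ variables. This is the model in which the moments are computed in \cite{BD}. Unless stated otherwise $m=\lfloor rn\rfloor$, with $r>0$ fixed. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''.

A valuation with a proportion $p$ of ones satisfies a random constraint with probability
\[
g(p)=\sum_{i\in I_k}\binom ki p^i(1-p)^{k-i}.
\]
We have $g(0)=g(1)=0$ and $0<g<1$ on $(0,1)$. Hence $g$ has a maximum inside $(0,1)$, where $g'$ vanishes.

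\begin{definition}
A \emph{$\delta$-valuation} is a valuation with exactly $\lfloor\delta n\rfloor$ ones. It is \emph{characteristic} if $\delta\in(0,1)$ is a local maximum of $g$. We denote by $X_\delta$ the number of $\delta$-valuations that satisfy $I_k(m,n)$.
\end{definition}

Let $0<p<1$ and $v=v_p=p(1-p)$. Two bits with mean $p$ and correlation $t$ have the joint law
\begin{equation}\label{table}
P_{11}=p^2+vt,\qquad P_{10}=P_{01}=v(1-t),\qquad P_{00}=(1-p)^2+vt.
\end{equation}
For $x,y\in\{0,1\}^k$ whose pairs $(x_i,y_i)$ are independent with this law, put
\[
F_p(t)=\frac{\Prob(x\in R,\ y\in R)}{g(p)^2}.
\]
We also use the odds ratio of the law \eqref{table} and the integral of its logarithm:
\[
Q_p(t)=\frac{P_{11}P_{00}}{P_{10}^2}=1+\frac{t}{v(1-t)^2},
\qquad
J_p(t)=v\int_0^t\log Q_p(s)\,ds .
\]
The function $J_p$ is finite, continuous and strictly increasing on $[0,1]$. It is the mutual information of the two bits.

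\begin{thm}\label{main}
Let $\delta\in(0,1)$ satisfy $g'(\delta)=0$; for instance, let $\delta$ be a local maximum of $g$. Then
\[
r^*_\delta:=\inf_{0<t\leq1}\frac{J_\delta(t)}{\log F_\delta(t)}
\ \geq\ \frac{2\delta(1-\delta)\,g(\delta)}{1-g(\delta)}\ >\ 0,
\]
and for every $0<r<r^*_\delta$,
\[
\lim_{n\to\infty}\frac{\E[X_\delta]^2}{\E[X_\delta^2]}
=\left(1-\frac{r\,\delta^2(1-\delta)^2\,g''(\delta)^2}{k(k-1)\,g(\delta)^2}\right)^{1/2}>0 .
\]
\end{thm}

This contains Theorem 1 of \cite{BD}, which asserts that the limit is positive for some $\delta$ and all $r$ below some positive constant. Remark \ref{compare} shows that $r^*_\delta$ is at least the constant obtained there, and Remark \ref{optimal} that it cannot be increased. The two consequences below are also due to \cite{BD}. As in that paper, they rely on a sharp threshold theorem, which Theorem \ref{main} does not use.

\begin{corollary}\label{cor}
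Let $k\geq3$ and let $\delta$ be as in Theorem \ref{main}. If $r<r^*_\delta$, then $I_k(m,n)$ is satisfiable w.h.p.
\end{corollary}

\begin{thm}\label{oneink}
Let $k\geq3$ and $I_k=\{1\}$. If $r<\log k/k$, then $I_k(m,n)$ is satisfiable w.h.p.
\end{thm}

\section{Second moment of the characteristic solutions}

\subsection{The two moments and the correlation}

Fix $\delta\in(0,1)$. Put $p=\lfloor\delta n\rfloor/n$ and $v=v_p$, with $n$ large enough that $p>0$. Let $\sigma,\tau$ be independent uniform $\delta$-valuations, and let $N_{ab}$ count the variables with value $a$ under $\sigma$ and $b$ under $\tau$. The proportions $N_{ab}/n$ have the form \eqref{table} for a unique $t=T\in[-1,1]$. We have $\E[T]=0$, and the possible values of $T$ are consecutive terms of an arithmetic progression with step
\[
h=\frac1{nv}.
\]
Given $\sigma$ and $\tau$, a random constraint is satisfied by $\sigma$ with probability $g(p)$, and by both with probability $g(p)^2F_p(T)$. The constraints are independent, so
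\begin{equation}\label{ratio}
\frac{\E[X_\delta^2]}{\E[X_\delta]^2}=\E\bigl[F_p(T)^m\bigr].
\end{equation}
The first lemma describes $F_p$ and the second describes $T$.

\begin{lemma}\label{poly}
For $0<p<1$ we have $F_p(1)=1/g(p)$ and $F_p(t)=1+\sum_{j=1}^kw_j(p)t^j$, where the $w_j$ are smooth and nonnegative, and
\[
w_1(p)=\frac{v\,g'(p)^2}{k\,g(p)^2},\qquad
w_2(p)=\frac{v^2g''(p)^2}{2k(k-1)\,g(p)^2}.
\]
\end{lemma}

\begin{proof}
For $t=1$ we have $x=y$, which gives $F_p(1)$. Let $\beta_1=p$ and $\beta_0=1-p$, with derivatives $\beta'_1=1$ and $\beta'_0=-1$. Then \eqref{table} reads $P_{ab}=\beta_a\beta_b+vt\,\beta'_a\beta'_b$. Multiplying over the $k$ coordinates and expanding gives
\[
\Prob(x\in R,\ y\in R)=\sum_{A\subseteq\{1,\dots,k\}}(vt)^{|A|}c_A^2,
\qquad
c_A=\sum_{x\in R}\ \prod_{i\in A}\beta'_{x_i}\prod_{i\notin A}\beta_{x_i}.
\]
Here $c_\emptyset=g(p)$. By permutation invariance $c_A$ depends only on $|A|$, so the product rule gives $g'(p)=k\,c_{\{1\}}$ and $g''(p)=k(k-1)\,c_{\{1,2\}}$.
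\end{proof}

Since $v\leq1/4$, we have $Q_p(s)\geq\bigl(\frac{1+s}{1-s}\bigr)^2\geq e^{4s}$ for $0\leq s<1$. Therefore
\begin{equation}\label{quad}
J_p(t)\geq2v_p\,t^2\qquad(0\leq t\leq1).
\end{equation}

\begin{lemma}\label{tail}
\textup{(a)} For $0\leq t\leq1$, we have $\Prob(|T|\geq t+h)\leq e^{-nJ_p(t)}$.

\textup{(b)} $\sqrt n\,T$ converges in distribution to a standard normal variable $Z$.
\end{lemma}

\begin{proof}
Write $Q=Q_p$ and $\pi(u)=\Prob(T=u)$. At a possible value $u$, this probability is proportional to $1/(N_{11}!\,N_{10}!^2\,N_{00}!)$, so
\begin{equation}\label{step}
\frac{\pi(u+h)}{\pi(u)}=\frac{N_{10}^2}{(N_{11}+1)(N_{00}+1)},
\qquad
\frac{\pi(u-h)}{\pi(u)}=\frac{N_{11}N_{00}}{(N_{10}+1)^2}.
\end{equation}

(a) For $0<u<1$ the first ratio is at most $1/Q(u)$. For $-1<u<0$ the second is at most $Q(u)\leq1/Q(|u|)$, because
\[
Q(u)Q(-u)=1-\frac{(1-4v)u^2}{v^2(1-u^2)^2}\leq1 .
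\]
Thus a step away from $0$ divides $\pi(u)$ by at least $Q(|u|)$. As $Q$ increases on $[0,1)$, summing over $|u|\geq t$ gives
\[
\Prob(|T|\geq t+h)\leq\frac{\Prob(|T|\geq t)}{Q(t)}\qquad(0<t<1).
\]
Apply this at $t,t-h,t-2h,\dots$ as long as these numbers are positive. Since $\log Q$ is nonnegative and increasing,
\[
\Prob(|T|\geq t+h)\leq\exp\Bigl(-\sum_{0\leq j<t/h}\log Q(t-jh)\Bigr)
\leq\exp\Bigl(-\frac1h\int_0^t\log Q\Bigr)=e^{-nJ_p(t)}.
\]
The cases $t=0$ and $t=1$ are trivial.

(b) This is the classical normal limit of the hypergeometric law, and it can be read from \eqref{step}. Fix $B>0$. For $|u|\leq B/\sqrt n$,
\[
\log\frac{\pi(u+h)}{\pi(u)}=-\frac uv+O(1/n)=-\frac n2\bigl((u+h)^2-u^2\bigr)+O(1/n).
\]
This range has $O(\sqrt n)$ points, so on it $\pi(u)$ is proportional to $e^{-nu^2/2}$ up to a uniform factor $1+o(1)$. By (a) and \eqref{quad}, the mass outside it is arbitrarily small for large $B$ and $n$.
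\end{proof}

\subsection{Proof of Theorem \ref{main} and of Corollary \ref{cor}}

The argument is as follows. When $g'(\delta)=0$, the variable $F_p(T)^m$ behaves like $\exp(rw_2\,nT^2)$, which converges in distribution. The tail bound lets us pass to the limit in \eqref{ratio}.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{poly}, $w_1(\delta)=0$ and the remaining coefficients $w_j(\delta)\geq0$ sum to $1/g(\delta)-1>0$. Hence
\[
0<\log F_\delta(t)\leq\Bigl(\frac1{g(\delta)}-1\Bigr)t^2\qquad(0<t\leq1).
\]
With \eqref{quad}, this gives the lower bound on $r^*_\delta$.

Now let $\theta=r/r^*_\delta<1$. Constants below do not depend on $n$. Since $p=\delta+O(1/n)$, we have $F_p=F_\delta+O(1/n)$ and $J_p=J_\delta+O(1/n)$ uniformly on $[0,1]$. For the latter, note that $Q_p/Q_\delta$ lies between $1$ and $v_\delta/v_p$. Put
\[
S=\max(|T|-h,0),\qquad Y=nJ_\delta(S).
\]
Lemma \ref{poly} gives $0\leq F_p(T)\leq F_p(|T|)\leq(1+O(1/n))F_\delta(S)$. By the definition of $r^*_\delta$,
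\[
F_p(T)^m\leq C\,F_\delta(S)^{rn}\leq C\,e^{\theta Y}.
\]
Lemma \ref{tail}(a), applied at the $t$ with $nJ_\delta(t)=y$, gives $\Prob(Y\geq y)\leq C'e^{-y}$ for all $y>0$; if there is no such $t$, the probability is $0$. As $\theta<1$, the variables $F_p(T)^m$ are uniformly integrable.

Finally, $w_1(p)=O(n^{-2})$ and $w_2(p)\to w_2(\delta)$. So Lemmas \ref{poly} and \ref{tail}(b) show that $F_p(T)^m$ converges in distribution to $\exp(rw_2(\delta)Z^2)$. By uniform integrability this limit has finite mean, which forces $2rw_2(\delta)<1$, and
\[
\E\bigl[F_p(T)^m\bigr]\longrightarrow\E\bigl[e^{rw_2(\delta)Z^2}\bigr]=\bigl(1-2rw_2(\delta)\bigr)^{-1/2}.
\]
In view of \eqref{ratio}, the theorem is proved.
\end{proof}

\begin{remark}\label{compare}
The constant of \cite{BD} is $\rho/\nu$, as defined in Appendix B of that paper. There $-\rho$ is the maximum of the second derivative of the entropy of \eqref{table}, and $\nu$ is the maximum of the second derivative of $\log F_\delta$, both in the variable $\mu=(1-\delta)(1-t)$. This entropy is a constant minus $J_\delta$, so $J_\delta''\geq(1-\delta)^2\rho$ and $(\log F_\delta)''\leq(1-\delta)^2\nu$ for $0\leq t<1$. Both functions vanish at $0$ together with their first derivatives. Integrating twice gives $r^*_\delta\geq\rho/\nu$.
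\end{remark}

\begin{remark}\label{optimal}
If $r>r^*_\delta$, then $\E[X_\delta]^2/\E[X_\delta^2]\to0$. Indeed, choose $t\in(0,1)$ with $r\log F_\delta(t)>J_\delta(t)$, and let $u$ be a possible value of $T$ nearest to $t$. Stirling's formula gives $\pi(u)=e^{-nJ_\delta(t)+o(n)}$, so the single term $\pi(u)F_p(u)^m$ in \eqref{ratio} grows exponentially.
\end{remark}

For the corollary, call a constraint \emph{proper} if its $k$ variables are distinct. A \emph{random proper instance} consists of independent uniform proper constraints. We use the following theorem of Creignou and Daud\'e \cite{CD}, which rests on the work of Friedgut and Bourgain \cite{F}; see also \cite[Corollary 1]{I}. We state it in its equivalent form for a fixed number of constraints.

\begin{fact}\label{sharp}
Let $R$ be a nonempty permutation invariant boolean relation with no constant tuple. Suppose that $R$ forces neither the value of a coordinate nor a relation $x_i\neq x_j$. Then there is a sequence $\lambda(n)$ such that, for every $\varepsilon>0$, a random proper instance is satisfiable w.h.p.\ if it has at most $(1-\varepsilon)\lambda(n)n$ constraints, and unsatisfiable w.h.p.\ if it has at least $(1+\varepsilon)\lambda(n)n$.
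\end{fact}

\begin{proof}[Proof of Corollary \ref{cor}]
A tuple of $R$ contains both values and, as $k\geq3$, two equal entries. By permutation invariance, Fact \ref{sharp} applies. Take $r<r_1<r_2<r^*_\delta$. By Theorem \ref{main} and the inequality $\Prob(X_\delta>0)\geq\E[X_\delta]^2/\E[X_\delta^2]$, the instance $I_k(\lfloor r_2n\rfloor,n)$ is satisfiable with probability bounded away from $0$. Its expected number of improper constraints is $O(1)$, so w.h.p.\ it has at least $\lfloor r_1n\rfloor$ proper ones. Thus a random proper instance of that size is satisfiable with probability bounded away from $0$, and $\liminf\lambda(n)\geq r_1$.

It follows that a random proper instance with $rn+O(1)$ constraints is satisfiable w.h.p. Appendix \ref{repeat} shows that the few improper constraints of $I_k(m,n)$ do not change this conclusion.
\end{proof}

\section{Positive $1$-in-$k$-SAT: proof of Theorem \ref{oneink}}

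Here $g(p)=kp(1-p)^{k-1}$, so we take $\delta=1/k$. By Corollary \ref{cor}, it suffices to show that for $0\leq t\leq1$,
\begin{equation}\label{two}
\log F_\delta(t)\leq t^2
\qquad\text{and}\qquad
J_\delta(t)\geq\frac{\log k}{k}\,t^2 .
\end{equation}
The law \eqref{table} becomes
\[
P_{11}=\delta^2\bigl(1+(k-1)t\bigr),\quad
P_{10}=\delta(1-\delta)(1-t),\quad
P_{00}=(1-\delta)^2\Bigl(1+\frac t{k-1}\Bigr).
\]
Two tuples of $R$ have their single $1$ either in the same position or in different positions. Hence
\begin{align*}
F_\delta(t)&=\frac{kP_{11}P_{00}^{k-1}+k(k-1)P_{10}^2P_{00}^{k-2}}{g(\delta)^2}\\
&=\Bigl(1+\frac t{k-1}\Bigr)^{k-2}\Bigl(1-\frac{k-2}{k-1}\,t+t^2\Bigr)\leq e^{t^2},
\end{align*}
by applying $1+z\leq e^z$ to each factor. Next,
\[
\log Q_\delta(s)\geq\log\frac{1+(k-1)s}{(1-s)^2}\geq\varphi(s):=\log\bigl(1+(k-1)s\bigr)+2s .
\]
The function $\varphi$ is concave and vanishes at $0$, so $\varphi(ts)\geq t\varphi(s)$. Also $\int_0^1\varphi=k\log k/(k-1)$ and $v_\delta=(k-1)/k^2$. Therefore
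\[
J_\delta(t)\geq v_\delta\,t\int_0^1\varphi(ts)\,ds\geq v_\delta\,t^2\int_0^1\varphi(s)\,ds=\frac{\log k}{k}\,t^2 .
\]
This proves \eqref{two}, and with it Theorem \ref{oneink}. \qed

\section{Discussion}

Lemma \ref{poly} explains the choice of $\delta$. If $g'(\delta)\neq0$, then $\log F_\delta$ has positive slope at $0$ while $J_\delta(t)=O(t^2)$, and the argument of Remark \ref{optimal} shows that the method fails at every $r>0$. So the proportions that work are exactly the stationary points of $g$ in $(0,1)$, whether or not they are maxima.

The restriction $k\geq3$ in Corollary \ref{cor} is necessary. For $k=2$ an instance is satisfiable only if its graph is bipartite, and at any positive ratio a triangle appears with probability bounded away from $0$.

We have not revisited the first moment upper bound for positive $1$-in-$k$-SAT given in \cite{BD}, nor the conjecture made there on the best choice of $\delta$. By Theorem \ref{main} and Remark \ref{optimal}, choosing the best $\delta$ amounts to comparing finitely many explicit numbers $r^*_\delta$.

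\appendix

\section{Constraints with a repeated variable}\label{repeat}

Fact \ref{sharp} concerns proper constraints, while $I_k(m,n)$ allows repetitions. To complete the proof of Corollary \ref{cor}, we pass from one model to the other with the replacement argument of \cite{AF}, in the form of \cite[Claim 2]{I}.

The number $\ell$ of improper constraints in $I_k(m,n)$ has bounded mean, so we may condition on a fixed value of $\ell$. The other constraints form a random proper instance $\Phi$, independent of the improper ones. W.h.p.\ the improper constraints are pairwise disjoint and each has exactly $k-1$ distinct variables. Each can then be satisfied. Choose $i\in I_k$, give the repeated variable the value $0$ if $i\leq k-2$ and the value $1$ if $i=k-1\geq2$, and set the other variables so as to obtain $i$ ones.

It therefore suffices to show that $\Phi$ remains satisfiable w.h.p.\ when we add $L=(k-1)\ell$ conditions $x_j=b_j$, with fixed values $b_j$ and distinct random variables $x_j$. At a cost of $o(1)$ in probability, we may take the $x_j$ independent and uniform. Let $\eta$ be the probability that the resulting formula is unsatisfiable.

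Given any formula $\Psi$ and value $b$, let $q$ be the proportion of variables $x$ for which $\Psi\wedge(x=b)$ is unsatisfiable. Every solution of $\Psi$ gives all these variables the value $1-b$. Since $R$ has no constant tuple, adding a random proper constraint to $\Psi$ gives an unsatisfiable formula with probability at least $q^k-O(1/n)$. By Jensen's inequality, replacing one of our conditions by a random proper constraint leaves a probability of unsatisfiability at least $\eta^k-O(1/n)$.

After $L$ replacements we have a random proper instance with $rn+O(1)$ constraints that is unsatisfiable with probability at least $\eta^{k^L}-O(1/n)$. We showed that such an instance is satisfiable w.h.p. Hence $\eta\to0$. \qed

\end{document}
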